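# Randomized Decomposition of Two-Stage Convex and Moment Robust Programs with Many Scenarios in Õ(√n log(1/ε)) Solves per Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-stage convex program with $n$ first stage variables and $K$ scenarios. For general convex recourse and high precision $\epsilon$, the best known decomposition methods solve each second stage problem about $n\log(1/\epsilon)$ times. We give a randomized polynomial time method that makes
$$\tilde O\big(K\sqrt n\,\log(1/\epsilon)\big)+K^{2/3}\,\mathrm{poly}\big(n,\log K,\log(1/\epsilon)\big)$$
solves in total. The first term dominates once $K$ exceeds a fixed polynomial in $n$ and $\log(1/\epsilon)$. We assume relatively complete recourse, known inner and outer balls for the first stage set, and a known bound on the range of the objective. Each solve returns an approximate value and subgradient. No smoothness, sparsity or barrier function is needed, and the result applies to the two-stage moment robust model of Mehrotra and Zhang. We also show that $\tilde\Omega(Kn^{1/3})$ solves are necessary. The gap between the two exponents is not closed here.

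## 1 Introduction

Two-stage stochastic programs choose a first stage decision before one of finitely many scenarios is observed, and a recourse decision afterwards. In a moment robust model the distribution of the costs is known only through bounds on its moments. Delage and Ye [8] showed that a large class of single stage models of this kind is polynomially solvable. Mehrotra and Zhang [16] introduced a two-stage model with moment ambiguity in both stages, and solved it in polynomial time by an ellipsoidal decomposition with inexact cuts. Every iteration of their method solves one semi-infinite program per scenario, so the number of these solves governs the cost.

The same accounting applies to the L-shaped method of Van Slyke and Wets [21] and its descendants. With $n$ first stage variables, the cutting plane methods of Vaidya [20] and Jiang et al. [12] need $\tilde O(n\log(1/\epsilon))$ solves per scenario. This is optimal for methods that see only the aggregated cut [17].

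Better bounds are known under additional structure. Dong et al. [9] obtain $\tilde O(\sum_k n_k\log(1/\epsilon))$ solves when the $k$-th function depends on $n_k$ coordinates, and they note that this equals the cutting plane bound when $n_k=n$. Jambulapati et al. [11] sparsify sums of norms. Mehrotra and Özevin [15] analyze interior decomposition for semidefinite recourse, with an iteration bound that grows like $\sqrt K$. The method of Lee and Sidford [13] takes a number of iterations proportional to the square root of the rank of a linear program, but Liu et al. [14] list its extension to general convex blocks as open. For nonsmooth sums, the dimension-free bounds are polynomial in $1/\epsilon$ [22].

We study the problem
$$\min_{x\in\mathcal X}\;F(x):=G_0(x)+\sum_{k=1}^K\pi_kG_k(x),\qquad \mathcal X\subset\mathbb R^n, \tag{1.1}$$
where $G_0,\dots,G_K$ are convex and $\pi_1,\dots,\pi_K$ are probabilities. The model of [16] is the case
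$$G_0(x)=\max_{\mathbb P\in\mathscr P_1}\mathbb E_{\mathbb P}[\rho_1(x,\tilde p)],\qquad G_k(x)=\min_{w\in\mathcal W,\;W_kw=h_k-T_kx}\;\max_{\mathbb P\in\mathscr P_{2,k}}\mathbb E_{\mathbb P}[\rho_2(w,\tilde q)], \tag{1.2}$$
where the ambiguity sets bound the first two moments.

Our main result, Theorem 2, shows that (1.1) can be solved with $\tilde O(\sqrt n\log(1/\epsilon))$ solves per scenario on average, under Assumptions 1–3 below and for $K$ above a fixed polynomial in $n$ and the number of digits required. The notation $\tilde O$ hides powers of $\log(nK)$ and $\log\log(1/\epsilon)$. To our knowledge this is the first bound for general convex recourse that is logarithmic in $1/\epsilon$ and sublinear in $n$. At inverse polynomial precision, with polynomially many scenarios, a typical scenario is solved at too few points to span the first stage space. The logarithmic factors and the threshold on $K$ are large, and we make no practical claim.

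The method has three parts.

1. At a reasonable trial point, only a few scenarios lie far above their initial cuts. These are kept exactly, and the others are truncated and sampled. The result is a convex minorant of $F$ that is cheap to evaluate and nearly exact on a Gaussian neighborhood of the trial point. This adapts Clarkson's sampling idea [7] from constraints to sums.

2. The master problem is randomly perturbed and its solutions are averaged. The total movement of the average is controlled by the Gaussian width of a level set, by the Steiner point argument of Bubeck et al. [5] and Sellke [19]. The trial point moves a fraction $\eta$ toward the master solution, as in in-out separation [1]. If the width is $\tilde O(n)$, the optimality gap is halved after $\tilde O(1/\eta)$ serious steps and $\tilde O(\eta n)$ null steps. This balance is related to acceleration by local models [4, 6], and it gives $\sqrt n$.

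3. The master problem chooses a covariance as well as a mean. Its optimality conditions restore the width bound in the new coordinates. That a non-symmetric convex body has such coordinates is a theorem of Bizeul and Klartag [3]; see also [2]. We need to obtain them from the iterates of the algorithm, and for this we prove a trace inequality. Its proof combines the Gaussian interpolation behind Hu's inequality [10] with a polynomial argument in the spirit of Pisier's $K$-convexity estimate [18].

Section 2 gives the definitions and assumptions. Section 3 normalizes the problem. Section 4 proves the trace inequality and analyzes the master problem. Section 5 presents the algorithm and the main theorem. Section 6 treats the moment robust model and the lower bound.

## 2 Definitions and Assumptions

We use exact arithmetic and may draw Gaussian samples. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

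**Definition 1** *A* solve *of scenario $k$ at $x\in\mathcal X$ with tolerance $\epsilon'$ returns an affine function $\ell$ with $\ell\le G_k$ on $\mathcal X$ and $\ell(x)\ge G_k(x)-\epsilon'$.*

**Definition 2** *For a closed convex set $C$, let $h_C(b)=\sup_{u\in C}b^Tu$ and $w(C)=\mathbb E\,h_C(\xi)$. If $0\in\operatorname{int}C$, let $\|y\|_C=\inf\{s>0:y\in sC\}$.*

**Assumption 1** *The set $\mathcal X$ is convex and compact and has a membership oracle. We know $x_0,r_0,R_0$ with $B(x_0,r_0)\subseteq\mathcal X\subseteq B(x_0,R_0)$.*

**Assumption 2** *The functions $G_0,\dots,G_K$ are convex, lower semicontinuous and finite on $\mathcal X$. We know a number $V\ge\sup_{\mathcal X}F-\min_{\mathcal X}F$.*

**Assumption 3** *Each scenario can be solved, and $G_0$ can be evaluated, to any tolerance.*

All functions in (1.1) are set to $+\infty$ outside $\mathcal X$. For a precision $\epsilon\in(0,V]$ and a failure probability $p\in(0,1)$, put
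$$D=\lceil\log_2(R_0/r_0)\rceil+\lceil\log_2(4V/\epsilon)\rceil,\qquad L=L_0+\lceil\ln(nKD/p)\rceil, \tag{2.1}$$
where the integer $L_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $L_0$. The parameters of the algorithm are
$$\begin{gathered}\lambda=1-\tfrac1L,\qquad W=nL^{20},\qquad \eta=n^{-1/2}L^{-13},\qquad \delta=\eta L^{-3},\qquad \tau=K^{-2/3},\\ \mu=\frac1{nL^7},\qquad \nu=\frac1{W^2L^3},\qquad \beta=\frac1{WL^6}.\end{gathered} \tag{2.2}$$
A quantity is *negligible* if it is $e^{-\Omega(L^2)}$. Since $n,K,D,1/p\le e^L$, a negligible quantity remains negligible when multiplied by a fixed polynomial in these numbers and $L$. In particular it is smaller than $\delta$ and $p$.

**Definition 3** *A* state *consists of a point $\bar x$, an invertible matrix $\bar E$, numbers $a$ and $\Gamma>0$, and a convex lower semicontinuous function $M$ with $a\le M\le F$, such that*
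$$\Pr[F(\bar x+\bar E\xi)\le a+\Gamma]\ge0.9, \tag{2.3}$$
$$w\big(\bar E^{-1}\{M\le a+2\Gamma\}\big)\le W. \tag{2.4}$$

Thus a state places a Gaussian inside a level set of $F$, and encloses that level set in a set of small width. The algorithm passes from one state to the next while halving $\Gamma$.

## 3 Normalized Formulation of the Two-Stage Problem

If $\|A\|\le1$, then $\xi$ has the law of $A\xi$ plus an independent centered vector. Jensen's inequality gives
$$\mathbb E\,\varphi(A\xi)\le\mathbb E\,\varphi(\xi)\quad\text{for convex }\varphi. \tag{3.1}$$
Consequently $w(AC)\le\|A\|\,w(C)$ for every matrix $A$.

**Lemma 1** *Let $C$ be closed and convex with $\Pr[\xi\in C]\ge3/4$. Then $B(0,1/2)\subseteq C$ and $\mathbb E\|\xi\|_C\le4$. If $\|A\|\le1$, then $\Pr[A\xi/L\notin C]$ is negligible. If $\Pr[\xi\in C]\ge0.9$, then $B(0,1)\subseteq C$.*

**Proof** If $C$ misses a point of norm $\rho$, it lies in a half-space of measure at most $\Pr[\xi_1\le\rho]$. This is below $3/4$ for $\rho\le1/2$ and below $0.9$ for $\rho\le1$. Hence $\|\cdot\|_C$ is 2-Lipschitz. Its median is at most 1, so Gaussian concentration bounds its mean by 4. By (3.1) and concentration, $\Pr[\|A\xi\|_C>L]\le e^{-(L-4)^2/8}$. ∎

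For a convex function $\varphi:\mathbb R^n\to[1,\infty]$ that is finite near $0$, define its *radial truncation*
$$\mathcal T\varphi(y)=\inf_{\theta\ge1}\theta\,\varphi(y/\theta).$$

**Lemma 2** *The function $\mathcal T\varphi$ is convex, is monotone in $\varphi$, and satisfies $\inf\varphi\le\mathcal T\varphi\le\varphi$. Moreover:*

(i) *If $\varphi\le c$ on a closed convex set $C\supseteq B(0,\rho)$, then $\mathcal T\varphi\le c\max\{1,\|\cdot\|_C\}$ and $\mathcal T\varphi$ is $(c/\rho)$-Lipschitz.*

(ii) *Every subgradient $v$ of $\mathcal T\varphi$ satisfies $v^Tu\le\varphi(u)$ for all $u$.*

(iii) *If $\varphi(z)\le1+1/L$, then $\mathcal T\varphi(\lambda z)=\varphi(\lambda z)$.*

(iv) *If $\varphi\ge b\ge1$ and $\mathcal T\varphi(z)<b+s$ with $s\le1/L$, then $\varphi(\lambda z)\le b+s+(\varphi(0)-b)/L$.*

(v) *If $\varphi(0)\le2$ and a bound $\Theta\ge\mathcal T\varphi(y)+1$ is known, then $\mathcal T\varphi(y)$ can be computed within $s<1$ from $O(\log(\Theta/s))$ values of $\varphi$ of accuracy $(s/\Theta)^{O(1)}$.*

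**Proof** The perspective $\theta\varphi(y/\theta)$ is jointly convex, which gives the first sentence.

(i) Take $\theta=\max\{1,\|y\|_C\}$. A convex function of growth rate $c/\rho$ is $(c/\rho)$-Lipschitz.

(ii) For a subgradient $v$ at $y$ and $\theta\ge1$, we have $\mathcal T\varphi(y)+v^T(\theta u-y)\le\mathcal T\varphi(\theta u)\le\theta\varphi(u)$. Divide by $\theta$ and let $\theta\to\infty$.

(iii) The convex function $\psi(\theta)=\theta\varphi(\lambda z/\theta)$ satisfies $\psi(\lambda)\le1\le\psi(1)$. It is therefore nondecreasing on $[1,\infty)$.

(iv) Choose $\theta\ge1$ with $\theta\varphi(z/\theta)<b+s$. Then $\theta\le1+1/L$, so $\lambda\theta\in[\lambda,1]$. Apply convexity to $\lambda z=\lambda\theta\,(z/\theta)+(1-\lambda\theta)\,0$.

(v) Apply ternary search on $[1,\Theta]$ to $\psi(\theta)=\theta\varphi(y/\theta)$, discarding the left third when the left probe is infinite. By convexity, a comparison with error $s'$ raises the minimum over the remaining interval by $O(s')$. Also $\psi(\theta')\le\psi(\theta)+2(\theta'-\theta)$ for $\theta'\ge\theta$, so the final right endpoint is nearly optimal. ∎

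Now fix a state and change coordinates and units:
$$f(y)=1+\frac{F(\bar x+\bar Ey)-a}{L^2\Gamma},\qquad m(y)=1+\frac{M(\bar x+\bar Ey)-a}{L^2\Gamma}. \tag{3.2}$$
Let $\mathcal Y$ be the domain of $f$, let $f^*=\min f$, and let $P=\{m\le1+2L^{-2}\}$. By (2.4), $w(P)\le W$. A *model* is a convex lower semicontinuous function $\varphi$ with $m\le\varphi\le f$.

**Proposition 1** *We have $f\le1+L^{-2}$ on $B(0,1)$, and $B(0,1)\subseteq P\subseteq B(0,3W)$. For every model $\varphi$, the function $\mathcal T\varphi$ is 2-Lipschitz, $\mathbb E\,\mathcal T\varphi(\xi)\le10$, and*
$$\varphi(y)\ge\mathcal T\varphi(y)\ge\frac{\|y\|_P}{L^2}\ge\frac{|y|}{3WL^2}. \tag{3.3}$$

**Proof** Apply Lemma 1 and Lemma 2(i) to the set $\{f\le1+L^{-2}\}\subseteq P$. This proves everything except the outer ball and (3.3). For $u\in P$ we have $W\ge\mathbb E\max\{0,\xi^Tu\}=|u|/\sqrt{2\pi}$, which gives the outer ball.

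If $1\le s<\|y\|_P$, convexity gives $m(y)\ge m(0)+s\,(m(y/s)-m(0))\ge sL^{-2}$. Together with $m\ge1$, this shows $m\ge L^{-2}\|\cdot\|_P$. A positively homogeneous lower bound is preserved by $\mathcal T$. ∎

Solve each scenario at $\bar x$, and call the resulting affine functions $\ell_k$. Write
$$f=f_0+\sum_{k=1}^Ke_k,\qquad e_k(y)=\frac{\pi_k\,(G_k-\ell_k)(\bar x+\bar Ey)}{L^2\Gamma}\ge0. \tag{3.4}$$
Here $f_0$ is a rescaling of $G_0$ plus a known affine function, and all terms are $+\infty$ outside $\mathcal Y$. Every tolerance is chosen to be at most $1/(20KL^2)$ in these units. Then $e_k(0)\le\tau/(2L)$ and $f_0(0)\ge0$. Since $f_0\le2$ on the unit ball, convexity gives
$$f_0(y)\ge-2|y|. \tag{3.5}$$

Define
$$C_k=\{e_k\le\tau/L\},\qquad \tilde e_k=\tau\big(\mathcal T(1+e_k/\tau)-1\big).$$
Then $0\in C_k$, and $\tilde e_k$ is convex with $0\le\tilde e_k\le e_k$. Lemma 2(iii), and Lemma 2(iv) with $b=1$ and $s=1/(4L)$, give
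$$\tilde e_k=e_k\ \text{ on }\lambda C_k, \tag{3.6}$$
$$e_k(\lambda z)>\frac{\tau}{2L}\ \Longrightarrow\ \tilde e_k(z)\ge\frac\tau{4L}. \tag{3.7}$$

## 4 A Trace Inequality and the Master Problem

The next lemma bounds the product of two averaged Hessians. It needs only a one-sided bound on the products of gradients, so no symmetry is required.

**Lemma 3** *Let $\varphi,\psi$ be convex with Lipschitz constants $c_1,c_2$, and suppose that $\nabla\varphi(y)^T\nabla\psi(y')\le2$ wherever the gradients exist. Let $Z,Y\succ0$ and $0<\rho_0\le1/\|Z^{-1}Y^{-1}\|$. Let $v,A$ be the gradient and Hessian of $\mathbb E\,\varphi(\cdot+Z\xi)$ at a point $u$. Let $s,B$ be the gradient and Hessian of $\mathbb E\,\psi(\cdot+Y\xi)$ at $0$. Then for every integer $d\ge1$,*
$$\rho_0\operatorname{tr}(AB)\le4d^2\big(2-v^Ts+2^{-d}c_1c_2\big).$$

**Proof** Put $N=\rho_0Z^{-1}Y^{-1}$. For $\rho\in[0,1]$ let $\xi,\xi'$ be jointly Gaussian standard vectors with $\mathbb E\,\xi\xi'^T=\rho N$. The cross-covariance of $Z\xi$ and $Y\xi'$ is then $\rho\rho_0I$. Define
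$$q(\rho)=\mathbb E\,\nabla\varphi(u+Z\xi)^T\nabla\psi(Y\xi').$$
We have $q(0)=v^Ts$ and $q\le2$. For smooth functions, Gaussian interpolation gives
$$q'(\rho)=\rho_0\,\mathbb E\operatorname{tr}\big(\nabla^2\varphi(u+Z\xi)\,\nabla^2\psi(Y\xi')\big)\ge0.$$
By mollification and dominated convergence, $q$ is nondecreasing in general. Hence
$$0\le q(\rho)-q(0)\le2-v^Ts\qquad(0\le\rho\le1/2). \tag{4.1}$$

Rotate $\xi$ and $\xi'$ by the singular vectors of $N$, and expand both gradients in Hermite polynomials. The singular values of $N$ are at most 1, so the Cauchy–Schwarz inequality gives $q(\rho)=\sum_jq_j\rho^j$ with $\sum_j|q_j|\le c_1c_2$. Integration by parts gives
$$\mathbb E[\nabla\varphi(u+Z\xi)\,\xi^T]=AZ,\qquad \mathbb E[\nabla\psi(Y\xi)\,\xi^T]=BY. \tag{4.2}$$
Therefore $q_1=\operatorname{tr}(AZNYB)=\rho_0\operatorname{tr}(AB)$.

By (4.1), the polynomial $\sum_{j=1}^dq_j\rho^j$ has absolute value at most $2-v^Ts+2^{-d}c_1c_2$ on $[0,1/2]$. Markov's inequality for polynomials bounds its derivative at $0$ by $4d^2$ times this number. ∎

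For a model $\varphi$, a vector $u$ and a symmetric matrix $Z\succeq L^{-3}I$, put
$$H_\varphi(u,Z)=\mathbb E\,\mathcal T\varphi(u+Z\xi)+\frac\mu2\|Z-L^2I\|_F^2+\frac\nu2|u|^2.$$
The *master problem* with perturbation $b\in\mathbb R^n$ is
$$\vartheta_\varphi(b)=\min_{u,\;Z\succeq L^{-3}I}\;H_\varphi(u,Z)-b^Tu. \tag{4.3}$$
It is strongly convex. Denote its solution by $(u_\varphi(b),Z_\varphi(b))$. Taking $b\sim N(0,\beta^2I)$, define
$$\bar u_\varphi=\mathbb E_b\,u_\varphi(b),\qquad \bar Z_\varphi=\mathbb E_b\,Z_\varphi(b),\qquad \Psi(\varphi)=\mathbb E_b\,\vartheta_\varphi(b).$$

**Proposition 2** *Let $\varphi$ be a model.*

(a) *Let $(u,Z)$ solve (4.3), and let $v,A$ be the gradient and Hessian of $\mathbb E\,\mathcal T\varphi(\cdot+Z\xi)$ at $u$. Then*
$$v=b-\nu u,\qquad Z\preceq L^2I,\qquad A\succeq\mu(L^2Z^{-1}-I).$$

(b) *We have $\mathbb E\,\mathcal T\varphi(\bar u_\varphi+\bar Z_\varphi\xi)\le f^*+O(L^{-3})$, $\;|\bar u_\varphi|\le6WL^2$, and $0\le\Psi(\varphi)\le2$.*

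(c) *If $\varphi'\ge\varphi$ is a model, then $\Psi(\varphi')\ge\Psi(\varphi)$ and*
$$|\bar u_{\varphi'}-\bar u_\varphi|\le\frac L\beta\big(\Psi(\varphi')-\Psi(\varphi)\big)+\delta.$$

(d) *From $(nL)^{O(1)}$ values of $\varphi$ of accuracy $(nL)^{-O(1)}$, one can compute in polynomial time a pair $(u,Z)$ with $L^{-3}I\preceq Z\preceq L^2I$ such that $|u-\bar u_\varphi|\le\delta$ and $\|Z-\bar Z_\varphi\|_F\le\delta$, except with negligible probability.*

**Proof** (a) Stationarity in $u$ gives $v=b-\nu u$. Since $|v|\le2$, it also gives
$$|u_\varphi(b)|\le(|b|+2)/\nu. \tag{4.4}$$
By (4.2), the optimality condition in $Z$ is
$$\tfrac12(AZ+ZA)+\mu(Z-L^2I)=R,\qquad R\succeq0,\qquad R(Z-L^{-3}I)=0.$$
A unit eigenvector $e$ of $Z$ with eigenvalue $z>L^2$ would satisfy $z\,e^TAe+\mu(z-L^2)=0$, which contradicts $A\succeq0$. Next, the matrix $A'=A-\mu(L^2Z^{-1}-I)$ satisfies $A'Z+ZA'=2R\succeq0$. Testing this on the eigenvectors of $A'$ shows that $A'\succeq0$.

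(b) Let $y^*$ minimize $f$. Then $y^*\in P$, so $|y^*|\le3W$. By convexity and Proposition 1,
$$H_\varphi\big((1-L^{-3})y^*,\,L^{-3}I\big)\le f^*+O(L^{-3}). \tag{4.5}$$
Since $\mathbb E\,b=0$, it follows that $\Psi(\varphi)\le f^*+O(L^{-3})\le2$.

The function $h_P$ is $3W$-Lipschitz and $w(P)\le W$. Hence $h_P(b)\le\beta LW=L^{-5}$ except with negligible probability. On this event, (3.3) and Jensen's inequality give
$$b^Tu\le h_P(b)\|u\|_P\le L^{-3}H_\varphi(u,Z).$$
On the complement we use (4.4). Writing $\bar H=\mathbb E_b\,H_\varphi(u_\varphi(b),Z_\varphi(b))\ge1$, we obtain
$$\Psi(\varphi)\ge(1-L^{-3})\bar H-\delta\ge0.$$
Thus $\bar H\le f^*+O(L^{-3})$. Convexity gives $H_\varphi(\bar u_\varphi,\bar Z_\varphi)\le\bar H$, and (3.3) then bounds $|\bar u_\varphi|$.

(c) Let $\Delta=\vartheta_{\varphi'}-\vartheta_\varphi\ge0$. By (4.5), $\Delta(b)\le2+3W|b|+|b|^2/(2\nu)$. Since $\nabla\vartheta_\varphi=-u_\varphi$, integration by parts gives
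$$\bar u_\varphi-\bar u_{\varphi'}=\beta^{-1}\,\mathbb E[\xi\,\Delta(\beta\xi)].$$
Take the inner product with a unit vector $e$. The event $|e^T\xi|\le L$ contributes at most $(L/\beta)\,\mathbb E\,\Delta(\beta\xi)$. Its complement contributes a negligible amount.

(d) By (a) and (4.4), we may restrict (4.3) to $L^{-3}I\preceq Z\preceq L^2I$ and a ball in $u$. There the objective has strong convexity modulus $(nL)^{-O(1)}$ and an $(nL)^{O(1)}$-Lipschitz gradient. The gradients of its first term in $u$ and in $Z$ are
$$\mathbb E[\mathcal T\varphi(u+Z\xi)\,Z^{-1}\xi]\quad\text{and the symmetric part of}\quad\mathbb E[\mathcal T\varphi(u+Z\xi)\,Z^{-1}(\xi\xi^T-I)].$$
Sampling and Lemma 2(v) estimate these to any accuracy $(nL)^{-O(1)}$, with $(nL)^{O(1)}$ values of $\varphi$ and negligible failure probability. Projected gradient descent therefore solves (4.3) within distance $\delta/2$ in $(nL)^{O(1)}$ steps. By (4.4), it suffices to average over $(nL)^{O(1)}$ independent samples of $b$. ∎

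We now show that any average of master solutions gives coordinates in which the width is small.

**Proposition 3** *Let $\varphi_1,\dots,\varphi_J$ and $\varphi'$ be models with $\varphi_j\le\varphi'$. Let $\bar Z$ be a convex combination of $\bar Z_{\varphi_1},\dots,\bar Z_{\varphi_J}$, and let $P'=\{\varphi'\le1+2L^{-2}\}$. Then $w(\bar Z^{-1}P')\le2W/L^2$.*

**Proof** Put $\psi=h_{P'}$ and $Y=\bar Z^{-1}$, and define $s$ and $B\succeq0$ as in Lemma 3. Since $P'\subseteq P$, the function $\psi$ is $3W$-Lipschitz and $|s|\le3W$.

Fix $j$ and $b$, and take $u,Z,v,A$ from Proposition 2(a) for the model $\varphi_j$. The gradients of $\psi$ lie in $P'$, where $\varphi_j\le2$. By Lemma 2(ii), the pair $\mathcal T\varphi_j,\psi$ satisfies the hypothesis of Lemma 3. With $\rho_0=L^{-5}$ and $d=L^2$ we get
$$\operatorname{tr}(AB)\le4L^9\big(3-b^Ts+\nu u^Ts\big).$$
Neither $s$ nor $B$ depends on $j$ or $b$. Average over $b$, and over $j$ with the weights that define $\bar Z$, and let $\bar A$ be the average of $A$. The term $b^Ts$ averages to zero. The last term averages to at most $\nu\cdot6WL^2\cdot3W\le1$. Hence
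$$\operatorname{tr}(\bar AB)\le16L^9. \tag{4.6}$$

Matrix inversion is operator convex, so Proposition 2(a) gives $\bar A\succeq\mu(L^2Y-I)$. The eigenvalues of $Y$ lie in $[L^{-2},L^3]$. Therefore
$$Y^2-L^{-2}Y=L^{-2}Y(L^2Y-I)\preceq L\,(L^2Y-I)\preceq\frac L\mu\bar A. \tag{4.7}$$
By (4.2) and the homogeneity of $\psi$,
$$w(YP')=\mathbb E\,\nabla\psi(Y\xi)^TY\xi=\operatorname{tr}(Y^2B),\qquad \operatorname{tr}(YB)=\mathbb E\,\nabla\psi(Y\xi)^T\xi\le w(P')\le W.$$
Pairing (4.7) with $B$ and using (4.6) gives $w(YP')\le W/L^2+16nL^{17}\le2W/L^2$. ∎

## 5 A Decomposition Algorithm for the General Two-Stage Model

Throughout this section we suppose that $\mathcal Y\subseteq B(0,e^{O(DL)})$. This is verified in the proof of Theorem 2. The algorithm keeps a set $U$ of *unmarked* scenarios. It uses two procedures, one that marks scenarios and one that builds minorants.

**Sweep$(y,Y)$.** Draw $L^2$ independent points $y+Y\xi$, and solve every scenario of $U$ at each of them. Scenario $k$ *fails* at a point if the reported value of $e_k$ exceeds $\tau/(2L)$. Outside $\mathcal Y$ every scenario fails, without a solve. Call a point *crowded* if more than $Q=WL^4/\tau$ scenarios of $U$ fail there. Remove from $U$ every scenario that fails at an uncrowded point.

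A sweep makes at most $KL^2$ solves and marks at most $L^2Q$ scenarios.

**Lemma 4** *Suppose that, with probability at least $0.9$, at most $Q$ scenarios $k\in U$ have $e_k(y+Y\xi)>\tau/(2L)$. Then, except with negligible probability, every scenario left in $U$ by Sweep$(y,Y)$ satisfies $\Pr[y+Y\xi\in C_k]\ge3/4$.*

**Proof** A reported value is at most the true value and at least the true value minus $\tau/(2L)$. So each point is uncrowded with probability at least $0.9$, and scenario $k$ fails at every point outside $C_k$. If $k$ violates the conclusion, each point removes it with probability at least $0.15$. It survives with probability at most $0.85^{L^2}$. ∎

The first sweep is Sweep$(0,I)$. When $f(\xi)\le2$, (3.3)–(3.5) give $\sum_ke_k(\xi)\le2+2|\xi|\le20WL^2$. Thus Lemma 4 applies by (2.3). Except with negligible probability, from then on
$$\Pr[\xi\in C_k]\ge3/4\quad\text{for all }k\in U. \tag{5.1}$$
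By Lemmas 1 and 2(i), for these $k$ the function $\tilde e_k$ is $3\tau$-Lipschitz and $\tilde e_k(y)\le3\tau(1+|y|)$.

**Cut.** Draw $k_1,\dots,k_q$ independently and uniformly from $U$. Return the function $\hat f/(1+\delta)$, where
$$\hat f=f_0+\sum_{k\notin U}e_k+\frac{|U|}q\sum_{i=1}^q\tilde e_{k_i}.$$
The last sum is omitted if $U$ is empty. The function is stored through its list of indices and is evaluated when needed.

**Lemma 5** *Assume (5.1). For a suitable $q=K^{2/3}(nLD)^{O(1)}$, except with negligible probability,*
$$\Big|\frac{|U|}q\sum_i\tilde e_{k_i}(y)-\sum_{k\in U}\tilde e_k(y)\Big|\le\frac{\delta\,(1+|y|)}{4WL^2}\quad\text{for all }y\in\mathcal Y. \tag{5.2}$$
*In that case the returned function is at most $f$ everywhere, and at least $(1-2\delta)f$ on $\bigcap_{k\in U}\lambda C_k$.*

**Proof** Put $\delta_1=\delta/(4WL^2)$ and fix $y$. Each variable $|U|\tilde e_{k_i}(y)$ lies in $[0,3K^{1/3}(1+|y|)]$. By Hoeffding's inequality, an error above $\delta_1(1+|y|)/4$ has probability $2\exp(-\Omega(q\delta_1^2K^{-2/3}))$. Both sums in (5.2) are $3K^{1/3}$-Lipschitz. A net of $\mathcal Y$ of mesh $\delta_1/(12K^{1/3})$ has $e^{O(nDL)}$ points, and a union bound over it proves (5.2).

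By (3.3), the right side of (5.2) is at most $\delta f(y)$. The two conclusions now follow from $\tilde e_k\le e_k$ and (3.6). ∎

Let Master$(\varphi)$ denote the procedure of Proposition 2(d). One *phase* of the algorithm starts from a state and proceeds as follows.

> **0.** Form (3.4), set $U=\{1,\dots,K\}$, and call Sweep$(0,I)$. Put $\varphi_1=\max\{m,\mathrm{Cut}\}$, $(u_1,Z_1)=\mathrm{Master}(\varphi_1)$, $(x,E)=(0,0)$ and $t=1$.
>
> **1.** Put $(y,Y)=(1-\eta)(x,E)+\eta(u_t,Z_t)$ and call Sweep$(\lambda^2y,\lambda^2Y)$.
>
> **2.** Put $\varphi_{t+1}=\max\{\varphi_t,\mathrm{Cut}\}$ and $(u_{t+1},Z_{t+1})=\mathrm{Master}(\varphi_{t+1})$.
>
> **3.** If $\eta|u_{t+1}-u_t|\le1/(4L)$, make a *serious step*: replace $(x,E)$ by $(1-\eta)(x,E)+\eta(u_{t+1},Z_{t+1})$. Otherwise make a *null step*, which leaves $(x,E)$ unchanged.
>
> **4.** Increase $t$. If fewer than $\lceil L^2/\eta\rceil$ serious steps have been made, go to 1.
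>
> **5.** Return $\bar x'=\bar x+\lambda^5\bar Ex$ and $\bar E'=\lambda^5\bar EE/L$.

**Theorem 1** *Except with negligible probability, a phase ends after at most $12\sqrt n\,L^{15}$ iterations. With $K$ further solves it yields a state $(\bar x',\bar E',a',\Gamma/2,M')$ in which (2.4) holds with $W/2$ in place of $W$, and $\|\bar E'^{-1}\|\le L^5\|\bar E^{-1}\|$.*

**Proof** There are five steps. Step 1 verifies the hypothesis of Lemma 4, and Step 2 counts the iterations. Steps 3 and 4 bound the true objective along the serious steps. Step 5 constructs the new state.

Each procedure uses fresh randomness. By induction and a union bound over the first $12\sqrt n\,L^{15}$ iterations, we may assume that every call has the properties stated in Proposition 2(d), Lemma 4 and Lemma 5. In particular $\varphi_1\le\varphi_2\le\cdots$ are models. By Proposition 2(b), (d) and the Lipschitz bound in Proposition 1,
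$$\mathbb E\,\mathcal T\varphi_t(u_t+Z_t\xi)\le f^*+O(L^{-3}). \tag{5.3}$$

*Step 1. Validity of the Sweeps.*

The pair $(y,Y)$ is a convex combination of $(0,0)$ and pairs $(u_j,Z_j)$ with $j\le t$. Since $\varphi_1\le\varphi_j$, (5.3) gives $\mathbb E\,\mathcal T\varphi_1(y+Y\xi)\le1+2L^{-2}$. As $\mathcal T\varphi_1\ge1$, we have $\mathcal T\varphi_1(y+Y\xi)<1+1/L$ with probability at least $1-2/L\ge0.9$.

On this event put $z=\lambda(y+Y\xi)$. Lemma 2(iv) gives $\varphi_1(z)\le2$, so $z\in\mathcal Y$ and $|z|\le6WL^2$. Apply (5.2) to the first cut, whose unmarked set contains the current $U$. Together with (3.5), this gives
$$\sum_{k\in U}\tilde e_k(z)\le3+2|z|\le20WL^2.$$
By (3.7), at most $80WL^3/\tau\le Q$ scenarios of $U$ have $e_k(\lambda z)>\tau/(2L)$. Thus Lemma 4 applies to Sweep$(\lambda^2y,\lambda^2Y)$.

*Step 2. Number of Null Steps.*

The sequence $\Psi(\varphi_t)$ is nondecreasing and lies in $[0,2]$. By Proposition 2(c), a null step increases it by at least
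$$\frac\beta L\Big(\frac1{4L\eta}-3\delta\Big)\ge\frac1{5\eta WL^8}.$$
So there are at most $10\eta WL^8=10\sqrt n\,L^{15}$ null steps. There are $\lceil\sqrt n\,L^{15}\rceil$ serious steps, which proves the iteration bound.

*Step 3. Accuracy of the Model After a Serious Step.*

Let $(x^+,E^+)$ be the result of a serious step in iteration $t$. Put $d=x^+-y$ and $\Delta=E^+-Y$. Then $|d|\le1/(4L)$ and $\|\Delta\|\le\eta L^2\le1/(2L)$. Consider the random point $z=\lambda^4(x^++E^+\xi/L)$. We have
$$\frac z\lambda=\lambda\,\big[\lambda^2(y+Y\xi/L)\big]+(1-\lambda)\,\big[\lambda^3(Ld+\Delta\xi)\big]. \tag{5.4}$$

Let $k$ be unmarked after the sweep of this iteration. The convex set $\{\zeta:\lambda^2(y+Y\zeta)\in C_k\}$ has Gaussian measure at least $3/4$. By Lemma 1, the first bracket in (5.4) lies in $C_k$ except with negligible probability. By (5.1) and Lemma 1, $\|Ld\|_{C_k}\le1/2$, and $\|\Delta\xi\|_{C_k}\le1/2$ except with negligible probability. Then the second bracket lies in $C_k$ as well.

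Hence, except with negligible probability over $\xi$, the segment $[0,z]$ lies in $\bigcap_{k\in U}\lambda C_k$. Lemma 5 gives $\varphi_{t+1}\ge(1-2\delta)f$ on this segment, so $\mathcal T\varphi_{t+1}(z)\ge(1-2\delta)\mathcal Tf(z)$. On the exceptional event we use $\mathcal Tf(z)\le2+2|z|$ and the Cauchy–Schwarz inequality. Writing
$$\Phi(\varphi;x,E)=\mathbb E\,\mathcal T\varphi\big(\lambda^4(x+E\xi/L)\big),$$
we conclude that
$$\Phi(f;x^+,E^+)\le(1+3\delta)\,\Phi(\varphi_{t+1};x^+,E^+)+\delta. \tag{5.5}$$

*Step 4. Decrease of the Objective.*

By convexity, (3.1), (5.3) and $f(0)\le f^*+L^{-2}$,
$$\Phi(\varphi_{t+1};u_{t+1},Z_{t+1})\le\lambda^4\big(f^*+O(L^{-3})\big)+(1-\lambda^4)f(0)\le f^*+O(L^{-3}).$$
Also $\Phi(\varphi_{t+1};x,E)\le\Phi(f;x,E)$, and $\Phi$ is convex in $(x,E)$. Let $\gamma=\Phi(f;x,E)-f^*\ge0$. Since $\delta=\eta L^{-3}$, (5.5) shows that a serious step changes $\gamma$ to
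$$\gamma^+\le(1-\eta/2)\gamma+O(\eta L^{-3}).$$
Initially $\gamma\le L^{-2}$, so at the end of the phase $\gamma=O(L^{-3})$.

Since $\mathcal Tf\ge f^*$, with probability at least $0.9$ we have $\mathcal Tf(\lambda^4(x+E\xi/L))<f^*+O(L^{-3})$. Lemma 2(iv) with $b=f^*$ now gives
$$\Pr\big[f(\lambda^5(x+E\xi/L))\le f^*+L^{-2}/10\big]\ge0.9. \tag{5.6}$$

*Step 5. Construction of the New State.*

By (5.6) and Lemma 1, $f(\lambda^5x)\le f^*+L^{-2}/10$. Estimate this value within $L^{-2}/10$ using $K$ solves, and subtract $L^{-2}/5$. The result $v_0$ satisfies
$$f^*-0.3L^{-2}\le v_0\le f^*.$$
Let $\varphi'$ be the last model. Let $a'$ and $M'$ be $v_0$ and $\max\{v_0,\varphi'\}$, expressed in the original units and coordinates through (3.2). Then $a'\le M'\le F$, and (5.6) gives (2.3) with $\Gamma/2$.

The new set $\{M'\le a'+\Gamma\}$ corresponds to $\{\varphi'\le v_0+L^{-2}\}$. This is contained in $P'=\{\varphi'\le1+2L^{-2}\}$. The final matrix $E$ is a nonnegative combination of the matrices $Z_t$ with total weight between $1-e^{-L^2}$ and $1$. Hence some convex combination $\bar Z$ of the matrices $\bar Z_{\varphi_t}$ satisfies $\|E-\bar Z\|\le2\delta\le L^{-3}/2$. Since $\bar Z\succeq L^{-3}I$, we get $\|E^{-1}\bar Z\|\le2$ and $\|E^{-1}\|\le2L^3$. The second inequality gives the bound on $\|\bar E'^{-1}\|$. The first, with Proposition 3, gives
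$$w\big(L\lambda^{-5}E^{-1}P'\big)\le4L\,w(\bar Z^{-1}P')\le8W/L\le W/2.\qquad∎$$

**Theorem 2** *Let Assumptions 1–3 hold, and let $D$ and $L$ be as in (2.1). There is a randomized algorithm that, with probability at least $1-p$, returns $x\in\mathcal X$ with $F(x)\le\min_{\mathcal X}F+\epsilon$. It makes*
$$O\big(K\sqrt n\,D\,L^{17}\big)+K^{2/3}(nLD)^{O(1)} \tag{5.7}$$
*solves, each with tolerance at least $\epsilon\,e^{-O(DL)}$. Its remaining work is polynomial in $n,K,D$ and $L$. In particular, there is an absolute constant $c$ such that for $K\ge(nLD)^c$ the average number of solves per scenario is $O(\sqrt n\,DL^{17})$.*

**Proof** We first find a state, without solving any scenario. Let $\mathcal X_j=\mathcal X\cap B(x_0,2^jr_0)$, and consider the zero objective on $\mathcal X_j$ with $a=0$, $\Gamma=1$ and $M$ equal to that objective. The conditions for a state become
$$\Pr[\bar x+\bar E\xi\in\mathcal X_j]\ge0.9,\qquad w(\bar E^{-1}\mathcal X_j)\le W. \tag{5.8}$$
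For $j=0$ they hold with $\bar x=x_0$ and $\bar E=r_0I/(4\sqrt n)$. One phase preserves the first condition and improves the second to $W/2$. Since $\mathcal X_j\subseteq\mathcal X_{j+1}\subseteq x_0+2(\mathcal X_j-x_0)$, (5.8) then holds for $j+1$. After $\lceil\log_2(R_0/r_0)\rceil$ phases it holds for $\mathcal X$.

Now compute $v$ with $|v-F(\bar x)|\le V$. Put $a=v-2V$ and $\Gamma=4V$, and let $M$ equal $a$ on $\mathcal X$ and $+\infty$ elsewhere. This is a state for $F$. After $\lceil\log_2(4V/\epsilon)\rceil$ phases we have $\Gamma\le\epsilon$, and Proposition 1 gives $F(\bar x)\le a+\Gamma\le\min F+\epsilon$.

There are $D$ phases in all. By Theorem 1, the radius of $\mathcal Y$ never exceeds $8\sqrt n\,(R_0/r_0)L^{5D}=e^{O(DL)}$, as was supposed. The total failure probability is negligible, and hence below $p$. We stop the algorithm if it exceeds the bounds on its cost.

It remains to count the solves. The sweeps, the initial cuts and the final evaluations use $O(K\sqrt n\,L^{17})$ solves per phase. This is the first term of (5.7).

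All other solves come from the $(nLD)^{O(1)}$ evaluations of models requested by Master. On $\mathcal X$, a model is the maximum of constants and of the $O(D\sqrt n\,L^{15})$ cuts generated so far. At most $O(\sqrt n\,L^{17}Q)$ scenarios are marked in a phase. Each cut therefore contains $K^{2/3}(nLD)^{O(1)}$ terms $e_k$ or $\tilde e_k$, of total weight at most $K$. The units of different phases differ by a factor of at most $2^D$. By Lemma 2(v), each term is evaluated to the required accuracy with $O(DL)$ solves of tolerance $\epsilon\,e^{-O(DL)}$. This gives the second term of (5.7). ∎

**Remark:** The slope returned by a solve is used only in (3.4), once per scenario and phase. Everywhere else the algorithm needs only approximate second stage optimal values.

## 6 The Moment Robust Model and a Lower Bound

### 6.1 The Two-Stage Moment Robust Model

Mehrotra and Zhang [16, Assumptions 1–12] assume that $\rho_1$ and $\rho_2$ are convex in the decision and concave in the parameter, with polynomial time oracles. They also assume convex compact supports and feasible sets with separation oracles, known inner and outer balls for the feasible sets, relatively complete recourse, and known bounds on the second stage values and multipliers.

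**Corollary 1** *Let the model (1.2) satisfy these assumptions. Suppose that $\rho_1$ and $\rho_2$ are continuous and that a bound $V$ is known. Then, with probability at least $1-p$, the model is solved to precision $\epsilon$ in polynomial time, and the number of second stage moment robust problems solved is bounded by (5.7).*

**Proof** Assumption 1 is among the hypotheses. Assumption 2 follows from convexity, continuity and compactness. The value of $G_0$ is computed as in [8].

Let $\mathcal L_k(\zeta,x)$ be the dual function obtained by relaxing $W_kw=h_k-T_kx$ with multiplier $\zeta$. It is affine in $x$ with slope $T_k^T\zeta$, and it is at most $G_k$ by weak duality. By [16, Lemma 2], a multiplier with $\mathcal L_k(\zeta,x)\ge G_k(x)-\epsilon'/2$ can be found in polynomial time. By [16, Proposition 2], $\mathcal L_k(\zeta,x)$ can be estimated from below within $\epsilon'/2$ in polynomial time. Together these give a solve in the sense of Definition 1, and Theorem 2 applies. ∎

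### 6.2 A Lower Bound for Linear Recourse

The factor $\sqrt n$ cannot be replaced by a power of $\log n$. The proof hides a chain of functions among the scenarios, a device familiar from lower bounds for finite sums [22].

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Suppose that $N=\lfloor c\,(n/\ln(2nK))^{1/3}\rfloor\ge1$. Consider (1.1) with $\mathcal X=[-1,1]^n$, $G_0=0$, linear programming recourse, exact solves, $V=2N$ and $\epsilon=1/5$. Any randomized algorithm that accesses the scenarios only through solves, and succeeds with probability $2/3$ on every such instance, makes more than $KN/16$ solves in the worst case.*

**Proof** Take $N$ disjoint blocks $x^{(1)},\dots,x^{(N)}$ of $d=\lfloor n/N\rfloor$ coordinates. Draw independent uniform vectors $v_i\in\{\pm1\}^d$ and indices $k_i\in\{1,\dots,K\}$. Put
$$s_0=1,\qquad s_i(x)=\frac{v_i^Tx^{(i)}}d,\qquad \chi_i=\max\Big\{0,\;s_{i-1}-s_i-\frac1{2N}\Big\}.$$
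Let $\pi_k=1/K$ and $G_k=K\sum_{i:\,k_i=k}\chi_i$, which is the value function of a linear program. A solve returns the sum of the affine pieces that are positive at the given point. Then $F=\sum_i\chi_i$ takes values in $[0,2N]$ and has minimum $0$. If $|s_N(x)|\le1/(4N)$, telescoping gives $F(x)\ge1/4$.

Suppose that the algorithm makes at most $T\le KN/16$ solves. Run it against a modified oracle with stages $1,\dots,N$. In stage $i$ the oracle ignores all $\chi_j$ with $j>i$, and the stage ends when scenario $k_i$ is solved. A point queried or output in stage $i$ is chosen independently of $v_j$ for $j\ge i$. By Hoeffding's inequality, all such points satisfy $|s_j|\le1/(4N)$ for $j\ge i$, except with probability
$$2N(T+1)\,e^{-d/(32N^2)}\le1/20,$$
if $c$ is small. Outside this event the ignored functions vanish at the queried points, so the two oracles agree. The output is then $\epsilon$-optimal only if all $N$ stages have ended.

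The index $k_i$ is independent of the history at the start of stage $i$. So this stage ends in fewer than $K/2$ solves with probability at most $1/2$. To finish within $T$ solves, at least $7N/8$ stages must be that short, which has probability at most $4/7$. The success probability is at most $4/7+1/20<2/3$. ∎

## 7 Conclusion

When the number of scenarios is large, a two-stage convex program satisfying Assumptions 1–3 can be solved with $\tilde O(\sqrt n)$ second stage solves per scenario for each digit of precision. This improves on the $\tilde O(n)$ bound of cutting plane decomposition. It uses only the inexact cuts that are available for the moment robust model of [16].

Theorems 2 and 3 place the best exponent of $n$ between $1/3$ and $1/2$, and we have not determined it. We have also not tried to reduce the power of $L$ or the polynomial threshold on $K$. Both would have to be much smaller for the method to be of computational use.

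## References

[1] W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: Applications to network design. *Networks*, 49(1):3–17, 2007.

[2] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

[3] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

[5] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

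[8] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3):595–612, 2010.

[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[10] Y. Hu. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *Journal of Theoretical Probability*, 10(4):835–848, 1997.

[11] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. In *FOCS*, 2023.

[12] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, 2020.

[13] Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *FOCS*, 2014.

[14] Y. P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

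[15] S. Mehrotra and M. G. Özevin. Decomposition-based interior point methods for two-stage stochastic semidefinite programming. *SIAM Journal on Optimization*, 18:206–222, 2007.

[16] S. Mehrotra and H. Zhang. A two-stage moment robust optimization model and its solution using decomposition. Manuscript, Northwestern University, 2013.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[18] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[19] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[20] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[21] R. M. Van Slyke and R. Wets. L-shaped linear programs with applications to optimal control and stochastic programming. *SIAM Journal on Applied Mathematics*, 17(4):638–663, 1969.

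[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.
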